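\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\Cone}{\textup{\textbf{C1}}}
\newcommand{\Cstar}{\textup{\textbf{C1*}}}
\newcommand{\Ctwo}{\textup{\textbf{C2}}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\vect}{vect}

\title{\Large\bf A short proof of global optimality of first-order solutions of two layer neural networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give a short proof of the theorem of Boob and Lan on over-parametrized two-layer networks: for a given non-singular hidden layer and almost all data, first-order optimality implies global optimality. The proof restricts one scalar function to lines along which a single neuron varies, and then applies Fubini's theorem. It uses no induction on the dimension, no differential equations and no power series, and it treats square and flat hidden layers together. We show that the original condition on the activation has to be read for sets of positive measure rather than for intervals, which changes nothing for piecewise analytic activations. A few more lines identify exactly the activations for which the underlying rank statement is true. We also show that full rank persists along the algorithm of Boob and Lan, for arbitrary step sizes.
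\end{abstract}

\section{Introduction}
Neural networks are routinely trained to zero error by first-order methods, although the training objective is non-convex. One explanation goes through the Jacobian of the network outputs with respect to the weights. If its rank equals the number of samples, then the gradient of the squared loss can vanish only where the loss does. Soudry and Carmon \cite{SC16} and Xie, Liang and Song \cite{XLS16} used this observation for piecewise linear activations. The difficulty is always to establish the rank.

Boob and Lan \cite{BL17} did so for a large class of differentiable activations. Their main theorem (Lemma 4.1 and Corollary 4.2 there, with the conclusion drawn after them) concerns any given non-singular $d\times d$ hidden layer and up to $d^2$ independent samples with densities. It says that the Jacobian almost surely has full rank, so that first-order optimality implies global optimality. Their proof is an induction on $d$. It perturbs one coordinate of one sample, parametrizes the null space of a block of $(d-1)^2$ equations, counts dependencies among the other $2d-1$ equations, and passes to a limit to obtain one of two differential equations.

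Later rank theorems rely on analyticity. Zhang et al.\ \cite{ZZHSL21} treat non-polynomial analytic activations. Madden and Thrampoulidis \cite{MT23} streamline that argument, and also compute the generic rank by means of Taylor expansions, Hadamard powers and the Cauchy--Binet formula. These results allow any width, which ours do not. On the other hand, they are stated for generic weights rather than for every non-singular hidden layer. Linear independence of the parameter derivatives of a network, as functions of the input, was studied by Fukumizu \cite{F96} for the sigmoid and by Kurumadani \cite{K26} for non-polynomial analytic activations.

Our proof consists of Lemma \ref{lem:zero} and Theorem \ref{thm:main}, one paragraph each. We keep from \cite{BL17} the idea of varying one coordinate, but apply it to a single linear functional of a single sample, rather than to a linear relation among all samples. This removes the induction on $d$, the null space, the counting and the limit. The samples are then added one at a time, a standard step in random interpolation; see Dell'Accio, Sommariva and Vianello \cite{DSV23}.

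The statement in \cite{BL17} needs one repair. Its hypothesis forbids certain identities on intervals, and its proof assumes that a set of positive measure contains a box. Example \ref{ex:cantor} shows that the statement is false if taken literally. We therefore forbid the same identities on sets of positive measure. Every activation listed in \cite{BL17} is still covered. To be sure that nothing is lost, we extend the proof in Theorem \ref{thm:exact} to \emph{every} function for which the rank statement holds in all dimensions.

\section{Notation and the Training Problem}
We write $[q]:=\{1,\dots,q\}$. The $j$-th row of a matrix $A$ is $A_j$, the $j$-th unit vector is $e_j$, and $\langle A,B\rangle:=\operatorname{tr}(A^TB)$. Scalar functions are Borel and act on vectors coordinatewise. The words ``null'' and ``density'' refer to Lebesgue measure. A collection of $N$ matrices in $\R^{n\times d}$ has \emph{full rank} if its span has dimension $\min\{N,nd\}$.

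Given a differentiable activation $h$ and data $(u^i,v^i)\in\R^d\times\R$, the training problem is
\begin{equation}\label{eq:problem}
\min_{W\in\R^{n\times d},\ \theta\in\R^n}\ f(W,\theta):=\frac1{2N}\sum_{i=1}^N\big(v^i-\theta^Th(Wu^i)\big)^2 .
\end{equation}
Throughout, the inputs $u^1,\dots,u^N$ are independent and each has a density. The densities may differ, and the labels $v^i$ are arbitrary. We assume $n\le d$ and call $W$ \emph{non-singular} if $\rank W=n$.

\section{The basic idea}
Put $g:=h'$ and
\[
M_W(u):=g(Wu)\,u^T\in\R^{n\times d}.
\]
Let $s\in\R^N$ be the vector of residuals $v^i-\theta^Th(Wu^i)$, and let $D(W,\theta)$ be the $nd\times N$ matrix whose $i$-th column is the vector form of $\diag(\theta)M_W(u^i)$. Then
\begin{equation}\label{eq:grad}
\vect\nabla_Wf(W,\theta)=-\tfrac1N\,D(W,\theta)\,s .
\end{equation}
As in \cite{BL17}, we consider output layers $\theta$ with no zero entry. The columns of $D$ are then independent exactly when the matrices $M_W(u^i)$ are.

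For this it is enough that $M_W(u)$ almost surely misses any given hyperplane through the origin, because each new sample then leaves the span of the previous ones. So we need only study the zeros of the scalar function
\[
F_A(u):=\langle A,M_W(u)\rangle=\sum_{l=1}^n g(W_lu)\,A_lu,\qquad A\ne0 .
\]
When $W$ is non-singular, we can move $u$ so that only one of the numbers $W_lu$ changes. Along such a line, the equation $F_A=0$ says that $g$ is a fractional linear function. This is precisely what the hypothesis forbids.

\section{First-order solutions are global}
Condition \Cone{} of \cite{BL17} asks that a differentiable function $g$ satisfy neither $g'(t)=c_1$ nor $(t+c_2)g'(t)+g(t)=c_3$ on any interval. After integration, it says that none of the sets
\begin{equation}\label{eq:sets}
\{t\in\R:\ (at+b)\,g(t)+ct+q=0\},\qquad a,b,c,q\in\R,\quad (a,b)\ne(0,0),
\end{equation}
contains an interval. We say that a Borel function $g$ satisfies \Cstar{} if all the sets \eqref{eq:sets} are null.

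The two conditions agree when $g$ is analytic outside a closed null set. Indeed, a set of positive measure accumulates inside an interval of analyticity, where the identity theorem applies. The activations listed in \cite{BL17} are softplus, erf, tanh, and the sigmoid, Gaussian and Elliot functions with their symmetric versions. For each of them $g=h'$ satisfies \Cstar. On each of $(-\infty,0)$ and $(0,\infty)$ it is analytic, non-constant, and within $o(1/|t|)$ of a finite limit as $|t|\to\infty$, and no fractional linear function behaves in this way.

\begin{lemma}\label{lem:zero}
Let $g$ satisfy \Cstar, let $W$ be non-singular and let $A\in\R^{n\times d}$ be non-zero. Then $F_A(u)\neq0$ for almost every $u\in\R^d$.
\end{lemma}
\begin{proof}
Choose $j$ with $A_j\ne0$ and $p\in\R^d$ with $Wp=e_j$. Write $u=y+tp$ with $y\in H:=\ker W_j$ and $t\in\R$; this is a linear change of coordinates. Since $W_ju=t$ and $W_lu=W_ly$ for $l\ne j$,
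\begin{equation}\label{eq:line}
F_A(y+tp)=(t\,A_jp+A_jy)\,g(t)+c(y)\,t+q(y),
\end{equation}
where $c(y):=\sum_{l\ne j}g(W_ly)A_lp$ and $q(y):=\sum_{l\ne j}g(W_ly)A_ly$. As $A_j\neq0$, either $A_jp\ne0$ or $A_jy\ne0$ for almost every $y\in H$. So for almost every $y$, the zeros of \eqref{eq:line} in $t$ form a set \eqref{eq:sets}, which is null. Fubini's theorem finishes the proof.
\end{proof}

\begin{theorem}\label{thm:main}
Let $g$ satisfy \Cstar{} and let $W$ be non-singular. With probability one:
\begin{enumerate}
\item[(a)] the collection $\{g(Wu^i)(u^i)^T\}_{i=1}^N$ has full rank;
\item[(b)] if $g=h'$ and $N\le nd$, then for all labels and all $\theta$ with no zero entry, $\nabla_Wf(W,\theta)=0$ implies $f(W,\theta)=0$, so that $(W,\theta)$ is a global minimizer of \eqref{eq:problem}.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $i\le\min\{N,nd\}$ and fix $u^1,\dots,u^{i-1}$. Since $i-1<nd$, some $A\ne0$ is orthogonal to $M_W(u^1),\dots,M_W(u^{i-1})$. The input $u^i$ is independent of the earlier ones and has a density, so Lemma \ref{lem:zero} gives $\langle A,M_W(u^i)\rangle\ne0$ almost surely. Thus $M_W(u^i)$ is almost surely outside the span of its predecessors, which proves (a). In (b), the columns of $D(W,\theta)$ are therefore independent, and \eqref{eq:grad} forces $s=0$.
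\end{proof}

This completes the proof of the main theorem. The rest of the section concerns its scope. First we show that the passage from intervals to sets of positive measure cannot be avoided.

\begin{example}\label{ex:cantor}
Let $K\subset[0,1]$ be compact, nowhere dense and of positive measure, and let $\delta(t)$ be the distance from $t$ to $K$. Put $g(t):=(t-\alpha)^2(\beta-t)^2$ on each bounded component $(\alpha,\beta)$ of $\R\setminus K$, and $g:=\delta^2$ elsewhere. Then $0\le g\le\delta^2$, and $|g'|\le2\delta$ off $K$, so $g$ is continuously differentiable. Every interval has a subinterval on which $g$ is a polynomial of degree at least two, so \Cone{} holds. But if $W=I_d$ and the inputs are uniform on $K^d$, then every $M_W(u^i)$ is zero. For Gaussian inputs the same happens with positive probability.
\end{example}

Identity \eqref{eq:line} also gives the exact hypothesis. We say that $g$ satisfies \Ctwo{} if, for all $\alpha,\beta\in\R$, the sets
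\[
\{t: g(t)=\alpha t+\beta\}\quad\text{and}\quad\{t: t\,g(t)=\beta\}
\]
are null. These are among the sets \eqref{eq:sets}, so \Cstar{} implies \Ctwo.

\begin{theorem}\label{thm:exact}
Lemma \ref{lem:zero} and Theorem \ref{thm:main} remain true under \Ctwo. Conversely, if \Ctwo{} fails, then Theorem \ref{thm:main}(a) fails for $N=d^2$ standard Gaussian inputs, for every $n=d\ge3$ and every non-singular $W$.
\end{theorem}
\begin{proof}
Let $Z_y$ be the set of zeros of \eqref{eq:line} in $t$. For the first claim it suffices to show that, for a suitable $j$, the set $Z_y$ is null for almost every $y\in H$. If $A_l=\lambda_lW_l$ for all $l$, choose $j$ with $\lambda_j\ne0$. Then \eqref{eq:line} equals $\lambda_j\,t\,g(t)+q(y)$, so every $Z_y$ is null. Otherwise choose $j$ so that $A_j$ is not a multiple of $W_j$, that is, $A_j$ does not vanish on $H$. If $A_jy\ne A_jy'$, subtracting the two instances of \eqref{eq:line} shows that $g$ agrees with an affine function on $Z_y\cap Z_{y'}$, so this intersection is null. A family of subsets of $\R$ with positive measures and pairwise null intersections is countable. Hence $A_jy$ takes only countably many values on $\{y: Z_y\text{ is not null}\}$, and that set is null in $H$.

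For the converse, let $E\subset\R$ have positive measure. If $g(t)=\alpha t+\beta$ on $E$, let $S$ be the first matrix below. If $t\,g(t)=\beta$ on $E$, let it be the second. In both cases pad $S$ with zeros to size $d\times d$:
\[
\begin{bmatrix}0&1&-1\\-1&0&1\\1&-1&0\end{bmatrix},\qquad
\begin{bmatrix}1&0\\0&-1\end{bmatrix}.
\]
The first matrix is skew-symmetric with zero column sums, so in either case $g(x)^TSx=0$ for $x\in E^d$. With positive probability every $Wu^i$ lies in $E^d$. All $d^2$ matrices $M_W(u^i)$ are then orthogonal to $SW\ne0$.
\end{proof}

\begin{remark}
Under \Cone{} read literally, the same proof shows that the inputs giving full rank form a dense open subset of $(\R^d)^N$. This is the absence of boxes of dependent inputs that is argued in \cite{BL17}. Indeed, by \eqref{eq:line} the function $F_A$ cannot vanish on a non-empty open set. So each $u^i$ in the proof of Theorem \ref{thm:main} can be chosen in any prescribed non-empty open set. Openness follows from the continuity of $g$.
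\end{remark}

\begin{remark}
As in Corollary 4.2 of \cite{BL17}, the matrix $W$ is fixed before the inputs are drawn. The order cannot be reversed. Take $n=N=d$ and $h(t)=t^2(t-1)^2$, whose derivative satisfies \Cstar, and let $W:=[u^1\ \cdots\ u^d]^{-1}$. Then $h(Wu^i)=h'(Wu^i)=0$, so $(W,\theta)$ is stationary in both layers for every $\theta$. For a label vector $v\ne0$ we have $f(W,\theta)>0$, whereas $f(2W,v/4)=0$. Hidden layers produced by training are treated in Section \ref{sec:alg}.
\end{remark}

\begin{remark}
Theorem \ref{thm:main} applies to the last hidden layer of a deeper network, if the earlier layers are fixed and non-singular and their activations have continuous derivatives satisfying \Ctwo. We only need each earlier layer to send an input with a density to an output with a density. A surjective linear map does so. The activation does so too, because $\{h'\ne0\}$ has full measure and is a countable union of intervals on which $h$ is a diffeomorphism.
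\end{remark}

\begin{remark}
For an arbitrary matrix $W$, apply Theorem \ref{thm:main} to a maximal independent set of its rows. The span of the $M_W(u^i)$ then almost surely has dimension at least $\min\{N,d\cdot\rank W\}$. The equality stated in Remark 4.7 of \cite{BL17} can fail: take $d=1$, $N=2$, $W=(1,2)^T$ and $g=\exp$.
\end{remark}

\section{Results along the iterations}\label{sec:alg}
Boob and Lan also study the following alternating algorithm. Let $\RR$ be $\R^n$ or a closed Euclidean ball centred at the origin, and let $\Pi$ be the projection onto $\RR$. Given $(W_k,\theta_k)$, put $\bar\theta_1:=\theta_k$ and
\begin{align*}
\bar\theta_{\tau+1}&:=\Pi\Big(\bar\theta_\tau-\beta_\tau\big(\nabla_\theta f(W_k,\bar\theta_\tau)+\xi^k_\tau\big)\Big),\qquad \tau\in[m],\\
\theta_{k+1}&:=\frac{\sum_{\tau=1}^m\beta_\tau\bar\theta_{\tau+1}}{\sum_{\tau=1}^m\beta_\tau},
\qquad\qquad W_{k+1}:=W_k-\gamma_k\nabla_Wf(W_k,\theta_{k+1}).
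\end{align*}
The $\xi^k_\tau$ are non-degenerate Gaussian vectors and $W_0$ has a density. The data, the initial point and the noise vectors are mutually independent. The step sizes are positive and may depend on the data only.

Since $W_k$ depends on the data, \cite{BL17} proves full rank along the iterations by two further inductions (Lemmas 5.1--5.3 there). We show instead that the iterates have densities, so that Theorem \ref{thm:main} can be reused. Pulling null sets back through gradient steps is a known device \cite{LSJR16,CG25}. For analytic networks, Nikolaou et al.\ \cite{N25} justify it by evaluating a Jacobian determinant at one convenient point. We do the same in the variable $\theta$, in which the determinant is a polynomial whatever the activation.

\begin{lemma}\label{lem:theta}
Suppose that $\RR=\R^n$, or that $n,m\ge2$. Conditionally on the data and on everything up to $(W_k,\theta_k)$, the vector $\theta_{k+1}$ has a density.
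\end{lemma}

The proof is in the appendix. This property is used without restriction in \cite{BL17}, but it fails for a ball when $n=1$ or $m=1$, and we do not treat those two cases. We also take $h'$ to be locally Lipschitz. This holds for all the listed activations, and follows from the bound on $h''$ assumed in the convergence analysis of \cite{BL17}.

\begin{theorem}\label{thm:alg}
In the setting of Lemma \ref{lem:theta}, let $N\le nd$ and let $h'$ be locally Lipschitz and satisfy \Ctwo. With probability one, for every $k\ge0$, the matrix $W_k$ is non-singular and $D(W_k,\theta_{k+1})$ has rank $N$.
\end{theorem}
\begin{proof}
Almost every $W$ is non-singular, and almost every $\theta$ has no zero entry. By Theorem \ref{thm:exact} and Fubini's theorem, for almost every data set the pairs $(W,\theta)$ with $\rank W<n$ or $\rank D(W,\theta)<N$ form a null set. Fix such a data set. It suffices to show that each $(W_k,\theta_{k+1})$ has a density. By Lemma \ref{lem:theta} this is so whenever $W_k$ has one. By induction, it remains to show that
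\[
T(W,\theta):=\big(W-\gamma_k\nabla_Wf(W,\theta),\ \theta\big)
\]
pulls null sets back to null sets.

The gradient $\nabla_Wf$ is a polynomial in $\theta$ with no constant term, and its coefficients are locally Lipschitz in $W$. By Rademacher's theorem they are all differentiable at almost every $W$. For such $W$,
\[
\det T'(W,\theta)=\det\big(I-\gamma_k\nabla_W^2f(W,\theta)\big)
\]
is a polynomial in $\theta$ that equals $1$ at $\theta=0$. Hence $\det T'\ne0$ almost everywhere. The area formula \cite[Section 3.3]{EG92} states that
\[
\int_E|\det T'|=\int\#\big(E\cap T^{-1}(z)\big)\,dz
\]
for a locally Lipschitz map $T$ of a Euclidean space to itself and a measurable set $E$. If $E=T^{-1}(B)$ with $B$ a null Borel set, the right side is zero, so $E$ is null.
\end{proof}

By \eqref{eq:grad}, we therefore have $f\le N\|\nabla_Wf\|_F^2/(2\sigma_{\min}(D)^2)$ at every $(W_k,\theta_{k+1})$, almost surely. The smoothness estimates and the rate for the gradient norm in \cite{BL17} do not depend on the rank argument, and we do not revisit them. As noted there, convergence to a global minimizer would also require a quantitative lower bound on $\sigma_{\min}(D)$, which Theorem \ref{thm:alg} does not provide.

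\appendix
\section{Proof of the Auxiliary Lemma}
\begin{proof}[Proof of Lemma \ref{lem:theta}]
If $\RR=\R^n$, condition also on $\xi^k_1,\dots,\xi^k_{m-1}$. Then $\theta_{k+1}$ is a constant plus a non-zero multiple of $\xi^k_m$, so it has a density.

Now let $\RR$ be a ball with boundary sphere $\Sigma$, and let $\nu$ be the sum of Lebesgue measure and surface measure on $\Sigma$. By polar coordinates, the projection onto $\RR$ of a vector with a density has a law that is absolutely continuous with respect to $\nu$. Condition also on $\xi^k_1,\dots,\xi^k_{m-2}$. The law of $(x,y):=(\bar\theta_m,\bar\theta_{m+1})$ is then absolutely continuous with respect to $\nu\otimes\nu$, and $\theta_{k+1}$ is a constant plus $ax+by$ with $a,b>0$.

So it suffices to show that $\{(x,y):ax+by\in B\}$ is $\nu\otimes\nu$-null for each null Borel set $B$. Expand $\nu\otimes\nu$ into four products. For the three that have a Lebesgue factor, this follows from Fubini's theorem. On $\Sigma\times\Sigma$, the differential of $(x,y)\mapsto ax+by$ has image $x^\perp+y^\perp$. This image is $\R^n$ unless $x=\pm y$, and such pairs have measure zero since $n\ge2$. Near every other pair the map is a submersion, hence a coordinate projection in suitable charts, and it pulls $B$ back to a set of measure zero. Countably many such neighbourhoods cover these pairs.
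\end{proof}

\end{document}
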